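# Differentially Private Fair Learning for Infinitely Many Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagielski et al. (2019) showed how to approximately equalize error rates across a short list of disjoint groups while keeping group membership differentially private. We study this problem for any family of overlapping subgroups of VC dimension $v$, over any attribute domain. In this setting, privately naming even one mistreated subgroup can be impossible. We show that all subgroups can nevertheless be treated fairly.

For classifiers of VC dimension $d$, we give an $(\epsilon,\delta)$-private algorithm that matches the error of the best fair classifier. It meets the fairness constraint up to $\widetilde O(\sqrt{(d+v)/(\epsilon n)})$ on every subgroup with at least $n$ members of each label, and it does not use the attribute at test time. For constant $\epsilon$, this is the order of the usual bound on sampling error.

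We also determine the optimal worst-case rates up to logarithmic factors. For constant $\epsilon$ the rate is $\min\{(d(d+v))^{1/4}/\sqrt n,\ (d/n)^{1/3}\}$. Under pure differential privacy it is $(d/\epsilon n)^{1/3}$, even for $O(n)$ subgroups.

## 1 Introduction

A company may have to show that its model does not discriminate on attributes that it is not allowed to see. Jagielski et al. (2019) proposed that a regulator hold these attributes and train the model, under a guarantee of differential privacy for each person's attribute. Their main algorithm simulates a game between a Learner, who proposes classifiers, and an Auditor, who keeps a noisy weight for every protected group.

Fairness across a short list of groups is a weak guarantee. A model can pass for race and for age separately while mistreating older members of one race. Kearns et al. (2018) therefore ask for fairness over a rich, possibly infinite, family of subgroups. This requires more detailed attributes, which makes their privacy more pressing. We ask what it costs to meet both demands.

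**The obstacle: a private Auditor.** The natural way to combine the two works is to let the Auditor privately select a mistreated subgroup in each round. This fails for very simple families.

*Example. Suppose the attribute is a number, and the subgroups are all sets of the form "attribute at most $\tau$". A model may err on every member of one such subgroup and on nobody else. Naming a mistreated subgroup then amounts to finding a number between the smallest and largest attributes in the data. Over an infinite domain, no private algorithm can do this at any sample size (Theorem 4.7).*

**Our approach: a hidden Auditor.** Only the classifier has to be published. Our Auditor never selects a subgroup. It computes a distribution over *people*, and the Learner sees secret samples from that distribution. The main technical step is to make this distribution very stable in Hellinger distance, using only a bound on the number of distinct subgroups in the sample.

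### 1.1 Our Results

There are $m$ records, a class $\mathcal H$ of classifiers of VC dimension at most $d$, and a class $\mathcal G$ of subgroups of VC dimension at most $v$.- **Differential privacy:** The algorithms are private in the protected attributes, whose domain is arbitrary.
- **Fairness:** Each subgroup with at least $n$ members of each label has false and true positive rates within $\gamma+\alpha$ of the overall rates.
- **Accuracy:** The error is at most $1/m$ above that of the best $\gamma$-fair mixture of classifiers.

The slack $\alpha$ is the cost of privacy. Like Jagielski et al., we measure error and fairness in-sample.

| Algorithm | Subgroups | Privacy | Excess error | Slack $\alpha$ |
|---|---|---|---|---|
| Jagielski et al. | $k$ disjoint | $(\epsilon,\delta)$ | $\frac B{\hat q}\sqrt{\frac{kd}{\epsilon m}}$ | $\frac1B+\frac1{\hat q}\sqrt{\frac{kd}{\epsilon m}}$ |
| Theorem 3.2 | any family | $(\epsilon,0)$ | $1/m$ | $\left(\frac d{\epsilon n}\right)^{1/3}$ |
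| Theorem 4.5(a) | VC dimension $v$ | $(\epsilon,\delta)$ | $1/m$ | $\sqrt{\frac{d+v}{\epsilon n}}$ |
| Theorem 4.5(b) | VC dimension $v$ | $(\epsilon,\delta)$, constant $\epsilon$ | $1/m$ | $\frac{(d(d+v))^{1/4}}{\sqrt n}$ |

*Table 1. Upper bounds, omitting logarithms of $m$ and $1/\delta$. Here $\hat q=n/m$, and $B$ is a tuning parameter of the earlier algorithm.*

We begin with a simple algorithm that works for every family and has a cube-root rate. The hidden Auditor improves this to a square-root rate. Uniform convergence bounds the sampling error by $\widetilde O(\sqrt{(d+v)/n})$, so for constant $\epsilon$, privacy changes the usual non-private guarantee only by logarithmic factors. Section 4.1 gives an oracle-efficient algorithm with the same property for the fairness notion of Kearns et al.

Section 5 proves matching worst-case lower bounds. For constant $\epsilon$ there are three regimes:

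$$
\alpha\approx\begin{cases}\sqrt{d/n}& v\le d,\\ (dv)^{1/4}/\sqrt n& d\le v\le d^{1/3}n^{2/3},\\ (d/n)^{1/3}& v\ge d^{1/3}n^{2/3}.\end{cases}
$$

Theorem 4.5(a) is tight for every $\epsilon$ when $v\le d$, and Theorem 3.2 is tight under pure privacy. These costs arise only from asking for all three properties at once. An accurate classifier can ignore the attributes, a constant classifier is private and fair, and without privacy no slack is needed.

Three limitations remain. The main algorithm is not computationally efficient. When $v>d$, we do not in general determine the dependence on small $\epsilon$. Finally, the lower bounds use subgroups that are a small fraction of the data, and better in-sample rates may be possible when $n$ is comparable to $m$.

### 1.2 Related Work

Equalized odds is due to Hardt et al. (2016). The Learner–Auditor game comes from Agarwal et al. (2018) and Kearns et al. (2018). Later work on private fair learning includes Mozannar et al. (2020), Tran et al. (2021), Yaghini et al. (2025), and Xue and Yu (2026). To our knowledge, this line treats explicit finite lists of groups.

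Hsu et al. (2013, 2014) solve games and linear programs privately over known finite strategy sets. Our Auditor's set of distinct strategies is itself private. Neel et al. (2019) obtain oracle-efficient private algorithms for classes with small separator sets, and Block et al. (2024) do so using public samples. Neither is available for our subgroups.

We borrow several ideas.

- Sampling the plays of a game goes back to Grigoriadis and Khachiyan (1995).
- Dagan and Feldman (2020) obtain stable predictions by partitioning a class according to a random subsample and applying exponential weights. Our cells adapt this idea.
- Section 3 is the net argument of Blum et al. (2008), and Section 4.1 uses smoothed potentials as in Abernethy et al. (2014).
- The lower bounds end in packing (Hardt and Talwar, 2010) and Hadamard reconstruction (Dwork and Yekhanin, 2008).

## 2 Model and Preliminaries

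The data are records $(X_i,A_i,Y_i)\in\mathcal X\times\mathcal A\times\{0,1\}$ for $i\in[m]$. Classifiers in $\mathcal H$ map $\mathcal X$ to $\{0,1\}$, and $\mathcal H$ contains a constant classifier. Subgroups in $\mathcal G$ are subsets of $\mathcal A$. The parameters $1\le n\le m$, $\gamma\ge0$ and $d,v\ge1$ are public, and $\alpha,\epsilon\in(0,1/2]$.

### 2.1 Notations

- For a mixture $Q\in\Delta(\mathcal H)$, $Q(x)$ is its probability of predicting $1$, and $\widehat{\mathrm{err}}(Q)$ is its training error.
- The *residual* $r_i(Q)\in[-1,1]$ is $Q(X_i)$ minus the average of $Q$ over records with label $Y_i$. Errors and residuals do not depend on the attributes.
- $L=2+\ln(4m)$, $M=4(m+1)^v$, and $N=(m+1)^{2d}$.
- $n\gtrsim f$ means $n\ge Cf\ln^C(2m/\delta)$ for a sufficiently large absolute constant $C$. For pure privacy, $\delta$ is omitted.
- $\mathrm{Ent}$ is Shannon entropy, and $\mathrm{Hel}^2(u,u')=\sum_\omega(\sqrt{u(\omega)}-\sqrt{u'(\omega)})^2$.

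$\mathrm{Hel}$ is a metric, and its square is jointly convex. For distributions with all entries at least $1/(4m)$, we use the standard inequalities

$$
\mathrm{Hel}^2(u,u')\le \mathrm{KL}(u\|u')\le L\,\mathrm{Hel}^2(u,u')\le L\|u-u'\|_1,\qquad |\mathrm{Ent}(u)-\mathrm{Ent}(u')|\le\tfrac L2\|u-u'\|_1. \tag{1}
$$

### 2.2 Fairness

Let $S_{gy}=\{i:A_i\in g,\ Y_i=y\}$.

**Definition 2.1 (Subgroup equalized odds).** $Q$ is *$\gamma$-fair* if

$$
U(Q):=\max_{g\in\mathcal G,\ y\in\{0,1\}}\frac{\big|\sum_{i\in S_{gy}}r_i(Q)\big|}{\max\{n,|S_{gy}|\}}\le\gamma .
$$

When $|S_{gy}|\ge n$, the ratio is the gap between the subgroup's false or true positive rate and the overall rate. Smaller subgroups are discounted by their size. Taking $n=m$ gives the weighting of Kearns et al. Jagielski et al. compare disjoint groups to an anchor group instead, which changes $\gamma$ by at most a factor of two.

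Let $\mathrm{OPT}$ be the least error of a $\gamma$-fair mixture. Call $Q$ *good* if $\widehat{\mathrm{err}}(Q)\le\mathrm{OPT}+\alpha$ and $U(Q)\le\gamma+\alpha$. An algorithm is *$\alpha$-accurate* if, on every data set, its output is good with probability at least $9/10$.

It is useful to write $U$ as a maximum of expectations. Let $\Omega=[m]\times\{\pm1\}$, and define $x_Q(i,\sigma)=\sigma r_i(Q)$. Let $\mathcal S$ be the family of all sets $S_{gy}\times\{\sigma\}$. By Sauer's lemma, $|\mathcal S|\le M$. For any $s\subseteq\Omega$, define the distribution

$$
a_s=\frac{\mathbf 1_s}{2\max\{n,|s|\}}+\Big(1-\frac{|s|}{2\max\{n,|s|\}}\Big)\mathrm{Unif}(\Omega).
$$

Its entries are at least $1/(4m)$. The vector $x_Q$ has mean zero under $\mathrm{Unif}(\Omega)$. Deleting an element from $s$ can lower only that entry of $a_s$, and by at most $1/(2n)$. Hence

$$
U(Q)=2\max_{s\in\mathcal S}\langle a_s,x_Q\rangle,\qquad \|a_s-a_{s'}\|_1\le|s\triangle s'|/n. \tag{2}
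$$

### 2.3 Differential Privacy

Two data sets are *neighbors* if they differ only in one attribute $A_i$.

**Definition 2.2 (Privacy in the attributes).** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

By (2), $U(Q)$ has sensitivity at most $2/n$. We use the Laplace and Gaussian mechanisms, composition, and the following two facts (Dwork and Roth, 2014).

- The exponential mechanism chooses among $k$ candidates whose loss has sensitivity $s$. It is $(\epsilon,0)$-private, and its excess loss is $O(s\ln(2k)/\epsilon)$ with probability $0.99$.
- If an algorithm is $(\epsilon,\delta)$-private and two data sets differ in $t$ attributes, then the inequality above holds with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$.

## 3 Private Subgroup-Fair Learning: Sparse Mixtures

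All our algorithms first choose an error level, and then minimize unfairness at that level. Let $V(e)=\min\{U(Q):\widehat{\mathrm{err}}(Q)\le e\}$. The proofs for this section are in Appendix A.

**Lemma 3.1 (Choosing the error level).** If $n\gtrsim1/(\alpha\epsilon)$, an $(\epsilon/2,0)$-private algorithm outputs an attainable error level $\hat e$ such that, with probability $0.99$,

$$\hat e\le\mathrm{OPT}+1/m\quad\text{and}\quad V(\hat e)\le\gamma+2\alpha.$$

Moreover, $V(\hat e)$ is the minimum of $U$ over the convex hull of a set $\mathcal V$ of at most $N$ mixtures. Each has error at most $\hat e$, and $\mathcal V$ depends on the attributes only through $\hat e$.

The first algorithm applies the exponential mechanism, with loss $U$, to all averages of $\lceil2\ln(4m)/\alpha^2\rceil$ elements of $\mathcal V$.

**Theorem 3.2 (Fairness-Privacy Tradeoff, pure privacy).** For every family $\mathcal G$, there is an $(\epsilon,0)$-private algorithm that is $\alpha$-accurate whenever $n\gtrsim d/(\alpha^3\epsilon)$.

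## 4 Private Subgroup-Fair Learning: A Hidden Auditor

We first construct the Auditor. The construction applies to any nonempty family $\mathcal S$ of subsets of $\Omega$. Set

$$
\lambda=\alpha/L,\qquad\kappa=(\ln M)/\alpha,\qquad q=\kappa L/n,\qquad T=\lceil L/\alpha^2\rceil,
$$

and assume $q\le1/2$. The proofs for this section are in Appendix B.

Exponential weights over $\mathcal S$ would not be stable, because one person can split a set into two and so double its weight. We use weights over cells instead.

A *cell* is a pair $c=(I,J)$ with $J\subseteq I\subseteq\Omega$ for which $\mathcal S_c=\{s\in\mathcal S:s\cap I=J\}$ is nonempty. Its weight is $\pi_c=q^{|I|}(1-q)^{2m-|I|}$, the probability of obtaining $I$ when each element is kept with probability $q$. For a distribution $w$ over sets, write $a_w=\sum_sw_sa_s$. For $\zeta\in\mathbb R^\Omega$, define

$$
\phi_c(\zeta)=\max_{w\in\Delta(\mathcal S_c)}\Big\{\langle a_w,\zeta\rangle+\mathrm{Ent}(a_w)-\sum_sw_s\mathrm{Ent}(a_s)\Big\},\qquad
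\Phi(\zeta)=\frac1\kappa\ln\sum_c\pi_ce^{\kappa\phi_c(\zeta)}.
$$

The entropy terms form a mutual information. They regularize strongly but add little bias, since the sets in a typical cell nearly coincide. Let $\Phi^*$ be the convex conjugate of $\Phi$, and let $\mathcal K$ be the convex hull of $\{a_s:s\in\mathcal S\}$. The Auditor's response to $z\in[-1,1]^\Omega$ is

$$
u(z)=\arg\max_{u\in\mathcal K}\ \big\{\langle u,z\rangle-\Phi^*(u)+\lambda\,\mathrm{Ent}(u)\big\}.
$$

**Lemma 4.1 (Regret of the Auditor).** Let $x_1,\dots,x_T\in[-1,1]^\Omega$, and let $u_t=u(\frac1T\sum_{\tau<t}x_\tau)$. If $|\mathcal S|\le M$, then

$$\max_{s\in\mathcal S}\frac1T\sum_t\langle a_s,x_t\rangle\le\frac1T\sum_t\langle u_t,x_t\rangle+4\alpha .$$

**Lemma 4.2 (Stability of the Auditor).** Let $u,u'$ be the responses to the same $z$ on neighboring data sets. Then

$$\mathrm{Hel}^2(u,u')\le\Gamma:=\frac{384L^2}n+\frac{128L^2\kappa}{\lambda n^2}=\widetilde O\Big(\frac1n+\frac v{\alpha^2n^2}\Big).$$

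The regularizer $\lambda\,\mathrm{Ent}$ alone would give a bound of $\widetilde O(1/(\alpha n))$, which leads back to the cube-root rate.

The Learner runs exponential weights on many samples but publishes only one play per round. Its parameters are

$$
\Lambda=\lceil\ln(2/\delta)\rceil,\quad\beta=\frac{\Lambda+2}\epsilon,\quad\eta=\frac1{2\beta\Lambda\sqrt T},\quad b=\Big\lceil\frac{\ln N}{\alpha\eta T}\Big\rceil,\quad R=bT=\widetilde O\Big(\frac d{\alpha^2\epsilon}\Big).
$$

> **Algorithm 1: DP-hidden-auditor**
>
> For $t=1,\dots,T$:
>
> 1. Let $u_t=u(\frac1T\sum_{\tau<t}x_{Q_\tau})$.
> 2. Draw $\omega_{t,1},\dots,\omega_{t,b}$ independently from $u_t$, and draw $k_t$ uniformly from $[b]$.
> 3. Draw $Q_t\in\mathcal V$ with probability proportional to $\exp(-\eta\sum_\omega x_Q(\omega))$. The sum is over all samples, from all rounds, that precede $\omega_{t,k_t}$.
>
> Output $\bar Q=\frac1T\sum_tQ_t$.

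**Lemma 4.3 (Accuracy).** $\mathbb E\,U(\bar Q)\le V(\hat e)+12\alpha$.

**Lemma 4.4 (Privacy).** If $R\Gamma\le1/(1024\beta^3)$, then Algorithm 1 is $(\epsilon,\delta)$-private.

Small Hellinger distance alone does not give differential privacy, since a rare sample can reveal someone's attribute. The proof shows that there are few such samples, and that step 3 hides them.

**Theorem 4.5 (Fairness-Privacy Tradeoff).** For every $\mathcal H$, $\mathcal G$ and $\delta\in(0,1)$, there is an $(\epsilon,\delta)$-private, $\alpha$-accurate algorithm under either condition:

$$
\text{(a)}\quad n\gtrsim\frac{d+v}{\alpha^2\epsilon},\qquad\qquad\text{(b)}\quad n\gtrsim\frac{d+\sqrt{dv}}{\alpha^2\epsilon^4}.
$$

On the success event, its error is at most $\mathrm{OPT}+1/m$.

### 4.1 An Extension: Oracle Efficiency

Kearns et al. assume oracles that optimize linear functions over the labelings induced by $\mathcal H$ and by $\mathcal G$. For their fairness notion, the same exact, non-private oracles suffice for private learning.

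**Theorem 4.6.** Let $n=m\gtrsim(d/\epsilon^2+v)/\alpha^2$. Given these two oracles, there is an $(\epsilon,\delta)$-private, $\alpha$-accurate algorithm that runs in time polynomial in $m$ and $\ln(1/\delta)$.

### 4.2 A Separation: Protecting vs. Naming a Subgroup

The results above apply to thresholds with $v=1$. In contrast, a mistreated threshold subgroup cannot be named.

**Theorem 4.7.** Let $\mathcal A=\mathbb N$, and let $\mathcal G$ consist of the sets $\{a\le\tau\}$. Let $m$ be even, $\epsilon\le1/10$, and $\delta\le1/(150m^2)$. Suppose all labels are $0$, and $h$ predicts $1$ on exactly the first half of the records. No $(\epsilon,\delta)$-private algorithm can guarantee, with probability $3/4$, to output a subgroup on which the residuals of $h$ have nonzero sum. This holds even under the promise that some subgroup consists of exactly the first half.

## 5 Lower Bounds

**Theorem 5.1.** Let $n$ be an integer. Suppose that $m\ge40n^2$, $\log_2(8n)\le d\le\epsilon n$, and $v\ge\log_2(8n)$. In each case below, there are $\mathcal H$, $\mathcal G$ and $\gamma$ for which every $(\epsilon,\delta)$-private, $\alpha$-accurate algorithm obeys the stated bound.

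1. If $\delta=0$, then $\alpha=\widetilde\Omega\big((d/\epsilon n)^{1/3}\big)$. Here $|\mathcal G|\le n+1$.
2. If $\delta\le\epsilon/10$, then $\alpha=\widetilde\Omega\big(\min\{(d(d+v))^{1/4}/\sqrt{\epsilon n},\ (d/\epsilon n)^{1/3}\}\big)$.

Both bounds hold even if the algorithm may output any function $Q:\mathcal X\to[0,1]$, and every subgroup has at least $n$ members of each label.

The main idea is that an accurate, fair model must compensate for the composition of each subgroup, and so it reveals that composition. A mixture of classifiers has room to encode about $d/\alpha^2$ such counts. The proof is in Appendix C.

## A Appendix for Sparse Mixtures

**Proof of Lemma 3.1.** Let $e_0$ be the least error in $\mathcal H$, which is public. Run binary search on multiples of $1/m$, starting from the endpoints $e_0-1/m$ and $1$. At each query $e$, release $V(e)$ with Laplace noise. Move the upper endpoint to $e$ if the answer is at most $\gamma+\alpha$, and move the lower endpoint otherwise. Output the final upper endpoint.

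There are $O(\ln(2m))$ queries, each of sensitivity $2/n$. With total budget $\epsilon/2$, all the noise values have magnitude at most $\alpha$ with probability $0.99$. On that event, the lower endpoint stays below $\mathrm{OPT}$, and the upper endpoint always has $V\le\gamma+2\alpha$.

Fix one classifier for each of the at most $(m+1)^d$ labelings of $X_1,\dots,X_m$. The mixtures of these with error at most $\hat e$ form a simplex intersected with a halfspace. Let $\mathcal V$ be its set of vertices. Each is a vertex of the simplex or the point where an edge crosses the hyperplane, so $|\mathcal V|\le N$. ∎

**Proof of Theorem 3.2.** Write a minimizer of $U$ as a distribution over $\mathcal V$, and average $k=\lceil2\ln(4m)/\alpha^2\rceil$ independent draws. By Hoeffding's inequality, some residual moves by more than $\alpha$ with probability at most $2me^{-k\alpha^2/2}<1$. So some candidate has $U\le V(\hat e)+\alpha$.

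There are at most $N^k$ candidates. The exponential mechanism with budget $\epsilon/2$ therefore loses $O(k\ln N/(\epsilon n))\le\alpha$ with probability $0.99$. Apply Lemma 3.1 and rescale $\alpha$. ∎

## B Appendix for the Hidden Auditor

### B.1 The Auditor

**Proof of Lemma 4.1.** Let $F(\zeta)=\max_s\langle a_s,\zeta\rangle$. The cells containing a given $s$ have total weight $1$, and each has $\phi_c(\zeta)\ge\langle a_s,\zeta\rangle$. Hence $\Phi\ge F$.

For $w\in\Delta(\mathcal S_c)$, convexity of KL together with (1) and (2) gives

$$
\mathrm{Ent}(a_w)-\sum_sw_s\mathrm{Ent}(a_s)=\sum_sw_s\mathrm{KL}(a_s\|a_w)\le\frac Ln\max_{s,s'\in\mathcal S_c}|s\triangle s'|.
$$

The cells containing both $s$ and $s'$ have total weight $(1-q)^{|s\triangle s'|}$. Since $q=\kappa L/n$,

$$
e^{\kappa(\Phi-F)}\le\sum_c\pi_c\sum_{s,s'\in\mathcal S_c}e^{q|s\triangle s'|}=\sum_{s,s'}\big((1-q)e^q\big)^{|s\triangle s'|}\le M^2 .
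$$

Thus $F\le\Phi\le F+2\alpha$. Taking conjugates, $\Phi^*$ lies in $[-2\alpha,0]$ on $\mathcal K$ and is infinite elsewhere.

The regularizer $\Phi^*-\lambda\,\mathrm{Ent}$ therefore has range at most $3\alpha$ on $\mathcal K$, and it is $\lambda$-strongly convex in $\ell_1$. For $T$ linear payoffs of $\ell_\infty$ norm at most $G$, follow-the-regularized-leader has regret at most the range plus $TG^2/\lambda$ (Shalev-Shwartz, 2012, Theorem 2.11). With payoffs $x_t/T$, this is at most $3\alpha+1/(\lambda T)\le4\alpha$. ∎

We record three facts for the stability proof.

First, let $f_\zeta(w)$ be the objective that defines $\phi_c(\zeta)$, and let $u_c=a_{w^*}$ for a maximizer $w^*$. The objective is a linear function plus $\mathrm{Ent}(a_w)$. First-order optimality therefore gives

$$
f_\zeta(w)\le\phi_c(\zeta)-\mathrm{KL}(a_w\|u_c)\qquad\text{for all }w\in\Delta(\mathcal S_c). \tag{3}
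$$

Second, (3) shows that $u_c$ is unique, so $\nabla\phi_c(\zeta)=u_c$. Hence $\nabla\Phi(\zeta)=\sum_cp_cu_c$, where $p$ is the distribution with $p_c\propto\pi_ce^{\kappa\phi_c(\zeta)}$. This gradient does not change when a constant is added to $\zeta$. The optimality condition for $u=u(z)$ thus reads

$$
u=\nabla\Phi(z-\lambda\ln u). \tag{4}
$$

Third, suppose the values of $\ln(P/P')$ lie in an interval of length $\ell$. Applying Hoeffding's lemma to $\mathbb E_P[P'/P]=1$ gives

$$
\mathrm{KL}(P\|P')\le\ell^2/8. \tag{5}
$$

**Proof of Lemma 4.2.** Suppose the neighbors differ in $A_i$. Their families become equal once $(i,+1)$ and $(i,-1)$ are deleted from every set. The two families are thus joined by four single-element deletions. By the triangle inequality, it suffices to prove the bound $\Gamma/16$ for a family $\mathcal S$ and the family $\mathcal S'=\{s\setminus\{j\}:s\in\mathcal S\}$, where $j\in\Omega$.

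Primes will refer to $\mathcal S'$. Put $\xi=2L/n$, so that $q=\kappa\xi/2$. Put $\zeta=z-\lambda\ln u$, whose entries lie in an interval of length $3$. Unless an argument is shown, all cell quantities are evaluated at this $\zeta$.

Call $c=(I,J)$ a *base cell* if $j\notin I$. The two families have the same base cells. Every other cell is one of at most two *children* of a base cell, obtained by adding $j$ to $I$. For $\mathcal S'$, each base cell has one child, which contains the same sets. Hence

$$\Phi'=\frac1\kappa\ln\sum_{c\text{ base}}\frac{\pi_c}{1-q}\,e^{\kappa\phi'_c}.$$

Let $p'$ be the distribution on base cells with $p'_c\propto\pi_ce^{\kappa\phi'_c}$.

*Step 1: base cells change little.* Deleting $j$ maps $\Delta(\mathcal S_c)$ onto $\Delta(\mathcal S'_c)$. If it sends $w$ to $w'$, then (1) and (2) give

$$
\|a_w-a_{w'}\|_1\le\frac1n,\qquad|f_\zeta(w)-f_\zeta(w')|\le\frac{3+2L}{2n}\le\xi .
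$$

So $|\phi_c-\phi'_c|\le\xi$, and the image $w'$ of a maximizer is $2\xi$-optimal. By (3), $\mathrm{KL}(a_{w'}\|u'_c)\le2\xi$. The triangle inequality then gives

$$\mathrm{Hel}^2(u_c,u'_c)\le2/n+4\xi\le5\xi .$$

*Step 2: distant children have little weight.* Let $e$ be a child of $c$ in $\mathcal S$, and let $k_e=\mathrm{KL}(u_e\|u_c)$. A maximizer for $e$ is feasible for $c$, so (3) gives $\phi_e\le\phi_c-k_e$. Hence $p_e\le2qe^{-\kappa k_e}p_c$. Since $ke^{-\kappa k}\le1/(2\kappa)$ for all $k\ge0$, summing over the children of $c$ gives

$$\sum_ep_e\le4qp_c,\qquad\sum_ep_ek_e\le\xi p_c .$$

Let $\bar p_c=p_c+\sum_ep_e$. By Step 1, $\ln(\bar p_c/p'_c)$ lies in an interval of length $2\kappa\xi+4q=4\kappa\xi$. By (5),

$$\mathrm{KL}(\bar p\|p')\le2\kappa^2\xi^2 .$$

Now combine the old weights with the new cell vectors, and define $\hat u=\sum_{c\text{ base}}\bar p_cu'_c$. By (4), $u=\sum_{c\text{ base}}(p_cu_c+\sum_ep_eu_e)$. Joint convexity gives

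$$
\mathrm{Hel}^2(u,\hat u)\le\sum_{c\text{ base}}\Big(5\xi p_c+\sum_ep_e(2k_e+10\xi)\Big)\le12\xi. \tag{6}
$$

*Step 3: comparing the responses.* Let $\zeta'=z-\lambda\ln u'$. By Jensen's inequality, and then convexity of each $\phi'_c$,

$$
\begin{aligned}
\Phi'(\zeta')-\Phi'(\zeta)&=\frac1\kappa\ln\sum_cp'_ce^{\kappa(\phi'_c(\zeta')-\phi'_c(\zeta))}\\
&\ge\sum_c\bar p_c\big(\phi'_c(\zeta')-\phi'_c(\zeta)\big)-\frac{\mathrm{KL}(\bar p\|p')}\kappa\ \ge\ \langle\hat u,\zeta'-\zeta\rangle-2\kappa\xi^2 .
\end{aligned}
$$

By (4) and convexity of $\Phi'$, the left side is at most $\langle u',\zeta'-\zeta\rangle$. Since $\zeta'-\zeta=\lambda\ln(u/u')$,

$$
\frac{2\kappa\xi^2}\lambda\ge\Big\langle\hat u-u',\ln\frac u{u'}\Big\rangle=\mathrm{KL}(u'\|u)+\mathrm{KL}(\hat u\|u')-\mathrm{KL}(\hat u\|u).
$$

Finally, (1) and (6) give

$$\mathrm{Hel}^2(u,u')\le\mathrm{KL}(u'\|u)\le12L\xi+2\kappa\xi^2/\lambda=\Gamma/16.\qquad∎$$

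### B.2 The Algorithm

**Proof of Lemma 4.3.** Let $\mu_{t,k}$ be the mean of $x_Q$ under the exponential weights formed just before $\omega_{t,k}$. Let $Q^*$ attain $V(\hat e)$. The regret bound for exponential weights with losses in $[-1,1]$ gives

$$
\frac1R\sum_{t,k}\big(\mu_{t,k}(\omega_{t,k})-x_{Q^*}(\omega_{t,k})\big)\le\frac{\ln N}{\eta R}+\frac\eta2\le2\alpha .
$$

Given the past, $\omega_{t,k}$ has law $u_t$. Also, $k_t$ is uniform and independent of the samples. Taking expectations, and using $u_t\in\mathcal K$,

$$
\mathbb E\,\frac1T\sum_t\langle u_t,x_{Q_t}\rangle\le\mathbb E\,\frac1T\sum_t\langle u_t,x_{Q^*}\rangle+2\alpha\le\frac{V(\hat e)}2+2\alpha .
$$

Lemma 4.1 and (2) complete the proof. ∎

**Proof of Lemma 4.4.** Fix neighbors, and put $\rho=256\beta^2\Gamma$. Then $\beta\ge3$ and $4\beta\rho R\le1$.

*Separating the revealing samples.* The earlier plays $Q_1,\dots,Q_{t-1}$ determine responses $u,u'$ on the two data sets. Write $\theta=\sqrt{u'/u}-1$, so that $\sum u\theta^2\le\Gamma$. Let $E=\{\omega:|\theta(\omega)|\le1/(8\beta)\}$. Then

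$$u(E^c)\le64\beta^2\Gamma\le\rho,\qquad u'(E^c)\le2u(E^c)+2\Gamma\le\rho .$$

Let $\nu,\nu'$ be $u,u'$ conditioned on $E$. We can write $u=(1-\rho)\nu+\rho\mu$ and $u'=(1-\rho)\nu'+\rho\mu'$ for some distributions $\mu,\mu'$.

Generate each sample by first tossing an independent coin, which declares it *exceptional* with probability $\rho$. Draw ordinary samples from $\nu$ or $\nu'$. Draw exceptional samples from $\mu$ or $\mu'$, using independent random seeds. The probability of $\Lambda$ or more exceptional samples is at most $(R\rho)^\Lambda\le\delta/2$.

Condition on the coins, the seeds and the $k_t$, with fewer than $\Lambda$ exceptional samples. These variables have the same law in both runs. Let the *transcript* consist of the ordinary samples and the plays $Q_t$. In each run, the exceptional samples are functions of the earlier transcript. We bound the conditional $\beta$-th moment of the likelihood ratio at each step.

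*An ordinary sample.* On $E$, Taylor's theorem gives $(1+\theta)^{-2\beta}\le1-2\beta\theta+4\beta^2\theta^2$. Also,

$$-2\sum_Eu\theta=\sum_E(u\theta^2+u-u')\le\Gamma+\rho .$$

Therefore

$$
\mathbb E_\nu(\nu/\nu')^\beta\le(1-\rho)^{-\beta-1}\big(1+\beta(\Gamma+\rho)+4\beta^2\Gamma\big)\le e^{3(\beta+1)\rho}\le e^{1/R}.
$$

*A play.* For each $Q$, the sums in step 3 differ between the runs by at most $2\Lambda$. So the log-likelihood ratio lies in an interval of length $4\eta\Lambda$. By (5) and Hoeffding's lemma, the moment is at most $\exp(2\beta(\beta+1)\eta^2\Lambda^2)\le e^{1/T}$.

The likelihood ratio of the whole transcript thus has $\beta$-th moment at most $e^2$. By Markov's inequality, it exceeds $e^\epsilon$ with probability at most $e^{2-\beta\epsilon}\le\delta/2$. Removing the conditioning proves the lemma. ∎

**Proof of Theorem 4.5.** Spend $\epsilon/2$ on Lemma 3.1. It suffices to achieve slack $O(\alpha)$ and then rescale.

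*(b)* If $v>d/\alpha^2$, Theorem 3.2 applies. Otherwise $v/\alpha\le\sqrt{dv}/\alpha^2$, so $q\le1/2$. Run Algorithm 1 with budget $\epsilon/2$. Lemma 4.4 applies, because

$$R\Gamma\beta^3=\widetilde O\Big(\frac d{\alpha^2\epsilon^4}\Big(\frac1n+\frac v{\alpha^2n^2}\Big)\Big).$$

The quantity $U(\bar Q)-V(\hat e)$ is nonnegative. By Lemma 4.3 and Markov's inequality, it is $O(\alpha)$ with probability $0.99$.

*(a)* Keep each attribute independently with probability $\tau=\epsilon/2$. Replace the others by a null attribute that belongs to no subgroup. Residuals do not change. Run Algorithm 1 with size parameter $\tau n$ and budget $(1/2,\delta)$. Its conditions hold because $\tau n\gtrsim(d+v)/\alpha^2$.

For privacy, fix an event. Let $P_0,P_1,P_1'$ be its probabilities when the differing attribute is null or takes one of its two values. Then $P_1\le e^{1/2}\min\{P_0,P_1'\}+\delta$. The overall probabilities are $P=(1-\tau)P_0+\tau P_1$ and $P'=(1-\tau)P_0+\tau P_1'$. Hence

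$$P-P'\le\tau(e^{1/2}-1)P'+\delta,$$

which gives $(\epsilon/2,\delta)$-privacy.

For accuracy, fix a set $S=S_{gy}$ and a vector in $[-1,1]^m$, and let $n_S=\max\{n,|S|\}$. By Bernstein's inequality, the sum over the retained members of $S$ is within $\alpha\tau n_S$ of its mean, except with probability $2e^{-\alpha^2\tau n/3}$.

Take a union bound over the sets $S$, the residual vectors of classifiers in $\mathcal H$, and the all-ones vector. With probability $0.99$, every numerator and denominator in Definition 2.1 is then within $\alpha\tau n_S$ of $\tau$ times its original value. By linearity, this holds for all mixtures. So subsampling changes $U$ by at most $2\alpha$ everywhere, and we conclude as in (b). ∎

### B.3 The Extension and the Separation

**Proof of Theorem 4.6.** For $r\in\mathbb R^m$, let $F(r)=\max_{g,y}|\sum_{i\in S_{gy}}r_i|$, so that $U(Q)=F(r(Q))/m$. With $Z$ a standard Gaussian vector, let $\bar F(r)=\mathbb EF(r+Z)$. Then

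$$F\le\bar F\le F+\sqrt{2m\ln M},\qquad\nabla\bar F(r)=\mathbb E[Z\,F(r+Z)].$$

Changing $A_j$ changes $F(r+Z)$ by at most $|r_j+Z_j|$. By Cauchy–Schwarz, $\nabla\bar F$ has $\ell_2$ sensitivity at most $\sqrt2$ on $[-1,1]^m$.

Apply Lemma 3.1. Let $\sigma=C\sqrt{m\ln(2/\delta)}/\epsilon$, and define

$$\psi_t(\zeta)=\mathbb E\max_{Q\in\mathcal V}\big\langle r(Q),\ \zeta+\sigma\sqrt{2m-t}\,Z\big\rangle .$$

Start from $\zeta_0=0$. For $t=0,\dots,m-1$, using fresh Gaussian vectors $Z_t$, set

$$r_t=\nabla\psi_t(\zeta_t),\qquad G_t=\nabla\bar F(r_t),\qquad\zeta_{t+1}=\zeta_t-G_t+\sigma Z_t .$$

Each $r_t$ is the residual vector of a mixture over $\mathcal V$. Output the average $\bar Q$ of these mixtures. For large $C$, the $m$ Gaussian releases are together $(\epsilon/2,\delta/2)$-private, even with sensitivity $4$.

Smoothing a $\sqrt m$-Lipschitz function at scale at least $\sigma\sqrt m$ makes its gradient $(1/\sigma)$-Lipschitz. Since $\|G_t\|_2^2\le m$,

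$$\mathbb E[\psi_{t+1}(\zeta_{t+1})\mid\zeta_t]=\psi_t(\zeta_t-G_t)\le\psi_t(\zeta_t)-\langle r_t,G_t\rangle+\frac m{2\sigma}.$$

Let $r^*$ be the residual vector of a mixture attaining $V(\hat e)$. We have $\psi_m(\zeta_m)\ge\langle r^*,\zeta_m\rangle$ and $\psi_0(0)\le2\sigma m\sqrt{\ln N}$. Summing over $t$ gives

$$\mathbb E\sum_t\langle G_t,r_t-r^*\rangle\le2\sigma m\sqrt{\ln N}+\frac{m^2}{2\sigma}.$$

By convexity of $\bar F$, we get $\mathbb E\,U(\bar Q)\le V(\hat e)+\widetilde O(\sqrt{v/m}+\sqrt{d/m}/\epsilon)$. Markov's inequality gives accuracy.

It remains to implement the steps. Evaluating $V(e)$ and optimizing over $\mathcal V$ are linear programs. Given the oracles, the ellipsoid method solves them in polynomial time (Grötschel et al., 1988). Both gradients are expectations of maximizers of linear functions. Estimate each by sampling, to $\ell_2$ error at most $1$ both in expectation and with probability $1-\delta/(6m)$.

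This adds $O(\sqrt m)$ per round to the regret, and so $O(1/\sqrt m)$ to the slack. For the privacy analysis, replace any inaccurate estimate of $G_t$ by its exact value. The sensitivity is then at most $2+\sqrt2<4$, and the output law moves by at most $\delta/6$ in total variation. The resulting additive privacy term is at most $\delta/2+(1+e^\epsilon)\delta/6\le\delta$. ∎

**Proof of Theorem 4.7.** An *interior point* of $m$ numbers is a number between their minimum and maximum. Bun et al. (2015) show that finding one with probability $3/4$, with privacy parameters $(1/5,\,1/(50m^2))$, requires $m=\Omega(\log^*k)$ on a domain of size $k$. It is therefore impossible over $\mathbb N$.

Given $m$ numbers, assign the values $2a$ for the smaller half to the first $m/2$ records, in random order. Assign the values $2a+1$ for the larger half to the other records, also in random order. The promise then holds.

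Changing one number replaces at most one value in each half. The orders can thus be coupled so that at most two attributes change. A subgroup $\{a\le\tau\}$ with nonzero residual sum contains some but not all of the records, so $\lfloor\tau/2\rfloor$ is an interior point. The resulting algorithm has privacy parameters $(2\epsilon,(1+e^\epsilon)\delta)$, a contradiction. ∎

## C Appendix for Lower Bounds

Put

$$
d'=\Big\lfloor\frac d{\log_2(8n)}\Big\rfloor,\quad v'=\Big\lfloor\frac v{\log_2(8n)}\Big\rfloor,\quad t=\Big\lfloor\frac1{2\epsilon}\Big\rfloor,\quad k_0=\Big\lfloor\Big(\frac{\epsilon n}{d'}\Big)^{2/3}\Big\rfloor .
$$

All four are at least $1$, and $1/(4\epsilon)\le t\le n$. We may assume $\alpha\le1/128$.

**Claim C.1.** Suppose the data encode a string $\theta$, and flipping one bit changes at most $2t$ attributes. If $\delta\le\epsilon/10$, no $(\epsilon,\delta)$-private algorithm recovers $90\%$ of the bits with probability $0.9$ for every $\theta$.

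*Proof.* By group privacy, each bit is protected with parameters $(1,e/10)$. For uniform $\theta$, each bit is then guessed correctly with probability at most $(e+e/10)/(1+e)<0.81$. ∎

### C.1 A Common Instance

Fix $k\le n$. The feature values are two *anchors* $\oplus,\ominus$ and $2k$ *probes* $p_j^+,p_j^-$ for $j\in[k]$.

- At each probe, place $2n$ negative and $2n$ positive records.
- At each anchor, place $W=\lfloor(m-8kn)/4\rfloor\ge m/8$ negative records.
- The remaining records, at least $2W$ of them, are positives at $\oplus$.

There are at most $3W$ negatives in total. A person's attribute is the list of subgroups that contain her. All positives belong to all subgroups, so the terms of $U$ with $y=1$ vanish. Below we specify only the negative members of subgroups, and we write $r(x)$ for the residual of a negative record at $x$.

Split $[k]$ into $d'$ parts. Identify each part with distinct columns of a Hadamard matrix of order at most $2n$. A classifier chooses a signed row $\chi$ for each part. It predicts $(1\pm\chi(j))/2$ at $p_j^\pm$, predicts $1$ at $\oplus$, and predicts $0$ at $\ominus$. Let $\mathcal H$ consist of these classifiers and a constant one. Then $|\mathcal H|\le(8n)^{d'}\le2^d$.

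**Claim C.2.** Let $\xi\in\mathbb R^k$ have Euclidean norm at most $1$ on each part. Then some mixture $Q_\xi$ has

$$r(\oplus)=\tfrac12,\qquad r(\ominus)=-\tfrac12,\qquad r(p_j^\pm)=\pm\xi_j/2 .$$

If $Q_\xi$ is $\gamma$-fair, then every good $Q$ has $Q(\oplus)-Q(\ominus)\ge1-8\alpha$ and $r(\oplus)\ge1/4$.

*Proof.* On each part, pad $\xi$ with zeros and expand it in Hadamard rows. By Parseval and Cauchy–Schwarz, the coefficients have $\ell_1$ norm at most $1$. So $\xi$ is a convex combination of signed rows on each part, and we mix the parts independently. Every classifier used has false positive rate $1/2$, which gives the stated residuals.

The probes contribute the same error to every classifier. Hence a good $Q$ satisfies

$$\alpha\ge\widehat{\mathrm{err}}(Q)-\widehat{\mathrm{err}}(Q_\xi)\ge\tfrac18\big(1-Q(\oplus)+Q(\ominus)\big).$$

At least a third of the negatives lie at $\ominus$, so the false positive rate of $Q$ is at most $1-(1-8\alpha)/3$. Thus $r(\oplus)\ge(1-32\alpha)/3\ge1/4$. ∎

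### C.2 A Fair Model Reveals Counts

Let $\gamma=0$ and $k=BK$. Index the probes by $(b,l)\in[B]\times[K]$, and put $w=\lfloor n/B\rfloor$. Block $b$ has at most $w$ *secret* negatives at $\oplus$, each holding a string in $\{0,1\}^K$. It also has $c_0\le w$ *offset* negatives at $\ominus$. Let $c_{b,l}$ be the number of its secret records whose $l$-th bit is $1$.

The *atom* $(b,l)$ consists of those $c_{b,l}$ records, the offset records of block $b$, and $w$ fixed negatives at $p^+_{b,l}$. The subgroups are all unions of at most one atom from each block, together with $n$ further fixed negatives at each anchor. So $|\mathcal G|\le(K+1)^B$, and each subgroup has between $2n$ and $5n$ negatives.

Call the secret data *admissible* if $\xi=(c_0-c)/w$ has norm at most $1$ on each part.

**Lemma C.3.** If one classifier is good for two admissible data sets with counts $c$ and $\tilde c$, then

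$$\sum_b\max_l|c_{b,l}-\tilde c_{b,l}|\le80\alpha n .$$

*Proof.* Under $Q_\xi$, the residuals of an atom sum to $c_{b,l}/2-c_0/2+w\xi_{b,l}/2=0$. So $Q_\xi$ is exactly fair, and by Claim C.2 a good classifier has $r(\oplus)\ge1/4$.

On both data sets, the residual sum of each subgroup is at most $5\alpha n$ in absolute value. The two sums differ by $r(\oplus)$ times the difference in the number of secret members. That difference is therefore at most $40\alpha n$.

In each block, choose an $l$ that attains the maximum. Form one subgroup from the chosen atoms with positive difference and another from the rest. Adding the two bounds proves the lemma. ∎

### C.3 Proof of Theorem 5.1

**Pure privacy.** Take $B=1$, $K=d'k_0$ and $c_0=0$, with parts of size $k_0$. Let $tK\le n$ secret records all hold the same string $\theta\in\{0,1\}^K$. This is admissible, because $\sqrt{k_0}\,tK/n\le1$.

Suppose $tK>80\alpha n$. By Lemma C.3, the $2^K$ data sets have disjoint sets of good outputs. Any two differ in at most $tK$ attributes. By group privacy, the output on one fixed data set lies in each of these sets with probability at least $0.9e^{-K/2}$. This is impossible, since $0.9\cdot2^Ke^{-K/2}>1$. Hence

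$$\alpha\ge\frac{tK}{80n}=\Omega\big((d'/\epsilon n)^{1/3}\big).$$

**Approximate privacy, $v\ge d$.** Let $k_1=\min\{\lfloor v'/d'\rfloor,k_0\}$ and $B=d'k_1$, with $k_1$ blocks in each part. Let $K$ be the largest power of two with $\sqrt{k_1}\,tK\le w$. It exists because $w\ge n/(2B)$ and $k_1^{3/2}d'\le\epsilon n$. We have $BK\le n$ and $|\mathcal G|\le(8n)^{v'}\le2^v$.

Let $\chi_1,\dots,\chi_K$ be the rows of a Hadamard matrix. To encode $\theta\in\{\pm1\}^{B\times K}$, give $t$ secret records of block $b$ the string $(\mathbf 1[\chi_l(j)\theta_{b,j}=1])_l$, for each $j\in[K]$. Then

$$c_{b,l}=\tfrac t2\big(K+\langle\chi_l,\theta_b\rangle\big).$$

Take $c_0=\lfloor tK/2\rfloor$. By Parseval, $c-c_0$ has norm at most $tK$ on each block, so the data are admissible.

If two strings differ in $h_b$ bits of block $b$, Parseval also gives

$$\max_l|c_{b,l}-\tilde c_{b,l}|\ge t\sqrt{h_b}\ge th_b/\sqrt K.$$

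Decode an output $Q$ to any string for which it is good. If $80\alpha n\le tB\sqrt K/10$, Lemma C.3 shows that this recovers $90\%$ of the bits whenever $Q$ is good for the true string. That contradicts Claim C.1. Since $K\ge n/(4Bt\sqrt{k_1})$, we conclude that

$$
\alpha=\Omega\Big(\sqrt{\frac{d'\sqrt{k_1}}{\epsilon n}}\Big)=\Omega\Big(\min\Big\{\frac{(d'v')^{1/4}}{\sqrt{\epsilon n}},\ \Big(\frac{d'}{\epsilon n}\Big)^{1/3}\Big\}\Big).
$$

**Approximate privacy, $v<d$.** Use the instance of Section C.1 with $k=\lceil n/t\rceil$ and parts of size at most $k_2=\lceil k/d'\rceil$. Put

$$o=\Big\lfloor\frac{tk}{\sqrt{k_2}}\Big\rfloor,\qquad\gamma=\frac o{2(2tk+o)}\in\Big[\frac1{12\sqrt{k_2}},\ \frac1{4\sqrt{k_2}}\Big].$$

Each probe has its own subgroup, consisting of $n$ fixed negatives. A string $\theta\in\{\pm1\}^k$ determines two more subgroups:

- The first has $t$ negatives at each $p_j^{\theta_j}$ and $o$ negatives at $\ominus$.
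- The second has $t$ negatives at each $p_j^{-\theta_j}$ and $o$ negatives at $\oplus$.

Flipping a bit changes $2t$ attributes, and $|\mathcal G|\le4n\le2^v$. For $\xi=2\gamma\theta$, the mixture $Q_\xi$ has gap exactly $\gamma$ on every subgroup, so Claim C.2 applies.

Let $Q$ be good, and put $D_j=Q(p_j^+)-Q(p_j^-)$. The probe subgroups force $|D_j|\le2(\gamma+\alpha)$. Subtracting the residual sums of the last two subgroups gives

$$t\sum_j\theta_jD_j\ge o(1-8\alpha)-2(\gamma+\alpha)(tk+o)\ge tk(2\gamma-12\alpha).$$

If $\alpha\le\gamma/70$, then $\theta_jD_j>0$ for at least a fraction $(2\gamma-12\alpha)/(2\gamma+2\alpha)\ge0.9$ of the indices. This contradicts Claim C.1. Hence $\alpha>\gamma/70=\Omega(\sqrt{d'/(\epsilon n)})$, which completes the proof. ∎
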